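# The Price of Resets: Minimax Confidence Bounds for Off-Policy Evaluation with an Untrusted Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for off-policy evaluation (OPE) use an untrusted simulator by pairing each real trajectory with rollouts from its initial state. We determine how much more such a simulator can deliver. Suppose that the policies are known, returns lie in $[0,1]$, importance weights are at most $C$, and the horizon is $H\ge4$. A procedure may reset the simulator to $k$ states of each real trajectory and make $m$ simulator queries per real trajectory. We require coverage for every environment and every simulator, without smoothness assumptions. We measure large-sample variance in the worst case over finite-action problems where the simulator is exact and the ideal doubly robust estimator has variance at most $\sigma^2>0$. The optimal variance is of order
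$$\min\Big\{C,\ \frac{H-1}{k-1}\,\sigma^2+\frac{H^3}{m}\Big\}.$$
With one reset, no amount of simulation improves on the worst-case order of importance sampling. With two resets and unlimited simulation, the variance falls to at most $(H-1)\sigma^2$, and this constant is exact as $\sigma^2/C\to0$. If resets can be pooled across trajectories, the term involving $k$ becomes $\min\{\sigma^2H/k,\ \sigma^2+\sigma\sqrt{H/k}\}$.

## 1 Introduction

OPE estimates the value of a target policy from trajectories logged under a behavior policy. A simulator can supply further trajectories, but a confidence statement should remain correct when the simulator is wrong. Mandyam et al. (2025) propose **DR-PPI** for this purpose. It corrects a simulated value by comparing each importance-weighted real return with rollouts from the same initial state, and its interval is asymptotically valid under misspecification.

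These rollouts remove only the variance due to the initial state. The doubly robust (DR) estimator can remove much more, but it needs the simulator's value function at every logged state. With a black-box simulator, each such value has two costs. The real state must be reproduced inside the simulator, which we call a *reset*, and rollouts must then be run from it. A reset can be expensive, for example when it means reconstructing a physical scene.

We find the optimal trade-off among resets, rollouts and statistical precision.

1. **We determine the minimax variance** up to universal constants (Theorem 1). DR-PPI has the best worst-case order among procedures with one reset per trajectory. A second reset can improve on it by an unbounded factor.
2. **We identify the exact price of missing resets** (Theorem 2). With unlimited simulation and $\sigma^2/C\to0$, the DR variance is inflated by $(H-1)/(k-1)$ whenever this is an integer.
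3. **We show that pooling resets changes the rate** (Theorem 3). With unlimited simulation and $\sigma^2\gg H$, the same total number of resets that DR-PPI uses gives variance at most $(1+o(1))\sigma^2$.

The lower bounds cover all adaptive procedures whose coverage is uniform over environments and simulators. They hold at instances where the simulator is exact.

## 2 Background

### 2.1 Problem setting

A Markov decision process (MDP) $\mathcal M$ has state space $[0,1]$, a finite action set, horizon $H$, initial distribution $d_0$, and kernels $P_t(r,s'\mid s,a)$. The return is $J=\sum_{t=1}^Hr_t$. We observe $n$ independent trajectories of a known Markov policy $\pi_b$ and seek the value $V=\mathbb E_{\pi_e}[J]$ of a known Markov policy $\pi_e$. Policies may depend on $t$.

The simulator $\tilde{\mathcal M}$ is another MDP with the same $d_0$. Its value functions under $\pi_e$ are $\tilde Q_t$ and $\tilde V_t$, with $\tilde V_{H+1}=0$, and its overall value is $\tilde V$. It is *exact* if $\tilde{\mathcal M}=\mathcal M$.

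### 2.2 Off-policy evaluation

Let $\rho_t=\prod_{u\le t}\pi_e(a_u\mid s_u)/\pi_b(a_u\mid s_u)$, with $\rho_0=1$, and define the residuals
$$\Delta_t=r_t+\tilde V_{t+1}(s_{t+1})-\tilde Q_t(s_t,a_t).$$
Changing measure and telescoping give, for every simulator,
$$V=\tilde V+\mathbb E_{\pi_b}\sum_{t=1}^H\rho_t\Delta_t. \tag{1}$$
The DR estimator is the sample version of (1) (Jiang & Li, 2016; Thomas & Brunskill, 2016). For an exact simulator, the terms $\rho_t\Delta_t$ are martingale differences. The variance per trajectory is then
$$\sigma^2_{\rm DR}(\mathcal M)=\sum_{t=1}^H\mathbb E_{\pi_b}[\rho_t^2\Delta_t^2].$$

### 2.3 Access to the simulator

A procedure sees all the real data. It keeps a collection of time–state pairs, initially empty, and may adaptively perform three operations.

- **Reset:** add a pair $(t,s_t)$ from a real trajectory. We then call that state *loaded*.
- **Draw:** sample $s\sim d_0$ and add $(1,s)$.
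- **Step:** choose a stored pair $(t,s)$ and an action $a$, receive $(r,s')\sim\tilde P_t(\cdot\mid s,a)$, and add $(t+1,s')$.

Draws and steps are *queries*, and at most $nm$ are allowed. The value $m=\infty$ permits any finite budget depending on $n$. Stored states may be reused, so branching rollouts are allowed. Computation is free, including fitting generative models or value functions.

In the **capped** model, at most $k$ states of each real trajectory are loaded. In the **pooled** model, at most $nk$ are loaded in total. DR-PPI is a capped procedure with $k=1$.

### 2.4 Related Literature

**Evaluation with auxiliary data.** The closest work is Mandyam et al. (2025), which builds on prediction-powered inference (Angelopoulos et al., 2023). Simulated outcomes also serve as control variates in Khairy & Balaprakash (2022), Luo et al. (2025), Badithela et al. (2025) and Hemo et al. (2026). The efficiency bounds of Jiang & Li (2016) and Kallus & Uehara (2020) do not charge for evaluating value functions. We know of no earlier lower bound for OPE in terms of the number of real states loaded into an untrusted simulator. Mhammedi et al. (2024) study resets for policy learning, where the simulator is trusted.

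**Techniques.** Our estimators subsample (1) in the manner of Horvitz & Thompson (1952). Treating large weights separately follows Wang et al. (2017), although our switch introduces no bias. Hiding structure behind uninformative state labels is standard in offline lower bounds (Foster et al., 2022; Jia et al., 2024). Lemma 6 is a version of adaptive Gaussian composition (Smith & Thakurta, 2022), and Lemma 7 uses the heavy–light counting of Sleator & Tarjan (1983).

## 3 Methods

We first describe two single-trajectory estimators that use exact simulator values at loaded states. Section 3.3 replaces those values by rollouts.

### 3.1 DR-Window: A Fixed Number of Resets per Trajectory

A residual involves two consecutive states, so $k\ge2$ consecutive resets reveal $k-1$ residuals. We draw a set $I$ of steps, independently of the data, with $\mathbb P(t\in I)=1/\beta$ for every $t$, and use
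$$X^\circ=\tilde V+\beta\sum_{t\in I}\rho_t\Delta_t. \tag{2}$$

**Algorithm 1 (DR-Window).**

1. If $k-1$ divides $H-1$, split steps $1,\dots,H-1$ into consecutive blocks of length $k-1$ and append step $H$ to the last block. Let $I$ be a uniformly chosen block, and put $\beta_k=(H-1)/(k-1)$.
2. Otherwise, let $I$ be a uniformly chosen cyclic interval of $k-1$ steps in $\{1,\dots,H\}$, and put $\beta_k=H/(k-1)$.
3. Load the at most $k$ states needed, and return (2) with $\beta=\beta_k$.

### 3.2 DR-Pool: Resets Shared across Trajectories

Pooled resets can be spent where the weights are large. Fix $\theta,\beta\ge1$. Let $t^*$ be the first time at which $\rho_t>\theta$, or $\infty$ if there is none. Define
$$A_t=\Big\{a:\rho_{t-1}\frac{\pi_e(a\mid s_t)}{\pi_b(a\mid s_t)}>\theta\Big\},\qquad c_t=\mathbf 1\{t\le t^*\}\,\rho_{t-1}\,\pi_e(A_t\mid s_t)\le\theta,$$
and write $R_t=r_1+\dots+r_t$.

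**Algorithm 2 (DR-Pool).**

1. Given the trajectory, independently draw $B_t\sim\mathrm{Bernoulli}(c_t/\theta)$ and $B'_t\sim\mathrm{Bernoulli}(1/\beta)$.
2. When $B_t=1$, draw $a'_t$ from $\pi_e(\cdot\mid s_t)$ conditioned on $A_t$.
3. Load the states needed, and return
$$X^\circ=\rho_HJ\,\mathbf 1\{t^*=\infty\}+\theta\sum_{t=1}^HB_t\big(R_{t-1}+\tilde Q_t(s_t,a'_t)\big)+\beta\sum_{t=t^*}^{H}B'_t\rho_t\Delta_t. \tag{3}$$

The first term is importance sampling with small weights. The second substitutes the simulator's value when the threshold is crossed, and the third corrects its error.

### 3.3 Practical considerations

Both estimators have the form
$$X^\circ=X_0+\sum_jw_jq_j, \tag{4}$$
where $X_0$ and $w_j$ are observed and each $q_j$ is the mean return of a simulator rollout.

Put $\kappa=m/(2(H+1)^2)$. Round $\kappa|w_j|$ at random to an adjacent integer $M_j$ with the same mean. Replace $w_jq_j$ by $\operatorname{sign}(w_j)/\kappa$ times the sum of $M_j$ independent rollout returns, and call the result $X$.

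Let $\bar X$ and $\hat s$ be the sample mean and standard deviation of $X$ over the $n$ trajectories. For $z=\Phi^{-1}(1-\alpha)$ and a small $\epsilon>0$, report the lower confidence bound
$$\hat L=\bar X-(z\hat s+\epsilon)/\sqrt n. \tag{5}$$
If the planned operations would exceed a budget, report $0$ instead.

## 4 Theoretical Results

**Assumption 1 (Bounded returns).** In both MDPs, rewards are nonnegative and sum to at most one from any starting pair under any actions.

**Assumption 2 (Bounded weights).** The policies satisfy $\prod_{t=1}^H\sup_{s,a}\pi_{e,t}(a\mid s)/\pi_{b,t}(a\mid s)\le C$, with $0/0=0$.

Fix $\alpha\in(0,1/2)$, $C\ge1$ and $\sigma>0$. A procedure is *valid* if $\mathbb P(\hat L\le V)\ge1-\alpha$ for every pair $(\mathcal M,\tilde{\mathcal M})$ satisfying Assumption 1. A *benchmark instance* is such a pair with an exact simulator and $\sigma^2_{\rm DR}\le\sigma^2$.

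Call $v>0$ *attainable* if the following holds for every finite action set and every pair of policies satisfying Assumption 2. For all sufficiently large $n$, some valid procedure within the budgets satisfies
$$\mathbb P\big(\hat L>V-z\sqrt{v/n}\big)\ge\tfrac12\quad\text{on every benchmark instance.} \tag{6}$$
In other words, its median is as close to $V$ as that of a Gaussian confidence bound with variance $v/n$. Let $v_{\rm cap}$ and $v_{\rm pool}$ be the infima of attainable values in the two models. Lower bounds on these quantities also constrain two-sided intervals, whose lower endpoints are valid bounds.

The symbols $\asymp$ and $\gtrsim$ hide only universal constants. Proofs are in Appendix A.

### 4.1 DR-Window and importance sampling together attain the optimal order

**Theorem 1 (Minimax variance with capped resets).** *For integers $H\ge4$ and $1\le k\le H$, and for $0<m\le\infty$,*
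$$v_{\rm cap}\asymp\min\Big\{C,\ \frac{H-1}{k-1}\,\sigma^2+\frac{H^3}{m}\Big\},$$
*where the right side means $C$ when $k=1$. The lower bound holds with state-independent policies and $K+1$ actions, for any even $K\ge2$ with $\sigma^2\ge57C/(KH)$.*

*Remark (Implications).* With a pre-trained simulator, ordinary importance weights and a fixed number of rollouts per real trajectory, DR-PPI has variance $O(C/n)$. Theorem 1 shows that no one-reset procedure has a better worst-case order, wherever it places its reset. For $C=2^H$, $\sigma=1$ and $m=H^2$, the optimal variance has order $2^H$ with one reset and order $H$ with two. Finally, averaging rollouts of a *trusted* simulator gives variance $O(H/m)$ on this scale, compared with the term $H^3/m$ here.

### 4.2 The price of missing resets has a sharp constant

**Theorem 2 (Exact variance inflation).** *Let $2\le k\le H$, $m=\infty$ and $\eta=\sigma^2/C\le1$. Then*
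$$\frac{e^{-6\sqrt\eta}}{\frac{k-1}{H-1}+16\sqrt\eta}\ \le\ \frac{v_{\rm cap}}{\sigma^2}\ \le\ \beta_k\ \le\ \frac{H}{k-1}.$$
*In particular, if $k-1$ divides $H-1$, then $v_{\rm cap}/\sigma^2\to(H-1)/(k-1)$ as $\eta\to0$.*

*Remark (Implications).* In this limit, adaptive searches for informative states do no better in the worst case than a uniformly random block.

### 4.3 Pooling gives a square-root regime

**Theorem 3 (Minimax variance with pooled resets).** *Let $H\ge4$, $1\le k\le H$, $0<m\le\infty$ and $\lambda=H/k$. Then*
$$v_{\rm pool}\asymp\min\Big\{C,\ \psi+\frac{H^3}{m}\Big\},\qquad\psi=\min\{\lambda\sigma^2,\ \sigma^2+\sigma\sqrt\lambda\}.$$
*Moreover, $v_{\rm pool}\le(\sigma+6\sqrt\lambda)^2$ when $m=\infty$.*

*Remark (Implications).* The term $\psi$ has three regimes.

| Range of $\sigma^2$ | Order of $\psi$ |
|---|---|
| $\sigma^2\le k/H$ | $\sigma^2H/k$ |
| $k/H\le\sigma^2\le H/k$ | $\sigma\sqrt{H/k}$ |
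| $\sigma^2\ge H/k$ | $\sigma^2$ |

A large DR variance must come from rare trajectories with large weights, and a pooled budget can load those in full.

## 5 Conclusion

Among procedures that use one state per real trajectory, DR-PPI's worst-case variance can be improved only by a constant factor. Larger gains require comparing the simulator's values on both sides of a real transition. Our results quantify how many such comparisons, and how much simulation, are needed.

**Limitations and future work.** The results are asymptotic in $n$, and we report no experiments. The hard instances grow with $n$, so the lower bounds concern uniform coverage, which is stronger than the pointwise asymptotic coverage proved for DR-PPI. They use many actions when $\sigma^2/C$ is small. They are also not smooth, and low-dimensional Lipschitz structure may allow fitted value functions to replace resets. Our procedures are valid for all simulators, but we prove their optimality only for exact ones.

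## References

- Angelopoulos, Bates, Fannjiang, Jordan & Zrnic (2023). Prediction-powered inference. *Science*.
- Badithela et al. (2025). Reliable and scalable robot policy evaluation with imperfect simulators. arXiv:2510.04354.
- Foster, Krishnamurthy, Simchi-Levi & Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Hemo, Sefi, Mutti, Tamar & Levy (2026). Simulation-aided reinforcement learning with control variates. arXiv:2611.12643.
- Horvitz & Thompson (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
- Jia, Rakhlin, Sekhari & Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jiang & Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kallus & Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
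- Khairy & Balaprakash (2022). Multifidelity reinforcement learning with control variates. arXiv:2206.05165.
- Luo et al. (2025). Sim2Val: Leveraging correlation across test platforms for variance-reduced metric estimation. arXiv:2506.20553.
- Mandyam, Meng, Gao, Sun, Schwager, Engelhardt & Brunskill (2025). PERRY: Policy evaluation with confidence intervals using auxiliary data. arXiv:2507.20068.
- Mhammedi, Foster & Rakhlin (2024). The power of resets in online reinforcement learning. *NeurIPS*.
- Sleator & Tarjan (1983). A data structure for dynamic trees. *JCSS*.
- Smith & Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. Preprint.
- Thomas & Brunskill (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Wang, Agarwal & Dudík (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

## A Proofs for Theoretical Results

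### A.1 From estimators to confidence bounds

**Lemma 4.** *In (4), let $X_0$, the weights and the number of terms be bounded uniformly over instances. Suppose that, for every instance, $\mathbb EX^\circ=V$ and $\mathbb E\sum_j|w_j|\le2H+1$. Suppose also that $X^\circ$ uses at most $k$ resets (capped model), or at most $3k/4$ in expectation (pooled model).*

*If $\operatorname{Var}X^\circ\le v_0$ on benchmark instances, then every $v>v_1:=v_0+4(H+1)^3/m$ is attainable. If (4) has no simulator terms, one may take $v_1=v_0$.*

*Proof.* It suffices to treat finite $m$. Conditionally on the terms of (4), each rollout replacement is unbiased. Since $\operatorname{Var}M_j\le\mathbb EM_j$ and returns lie in $[0,1]$, its conditional variance is at most $|w_j|/\kappa$. Hence $X$ is uniformly bounded and unbiased, and
$$\operatorname{Var}X\le\operatorname{Var}X^\circ+(2H+1)/\kappa\le\operatorname{Var}X^\circ+4(H+1)^3/m.$$

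A rollout costs at most $H+1$ queries, so the expected cost per trajectory is at most $\kappa(2H+1)(H+1)<m$. Query and reset counts per trajectory are bounded. By Chebyshev's inequality, the probability of exceeding a budget tends to zero uniformly.

Choose $0<\epsilon<z(\sqrt v-\sqrt{v_1})$ in (5). Suppose validity or (6) fails for infinitely many $n$. Pass to a subsequence of offending instances along which the standard deviation of $X$ converges to some $s\ge0$. Boundedness gives $\hat s\to s$ in probability, and the Lindeberg theorem gives
$$\sqrt n(\hat L-V)\Rightarrow\mathcal N(-zs-\epsilon,\ s^2).$$
The limit puts mass less than $\alpha$ on $[0,\infty)$. For benchmark instances $s^2\le v_1$, so it puts mass greater than $1/2$ on $(-z\sqrt v,\infty)$. This contradicts either kind of failure. ∎

### A.2 Upper bounds in Theorems 1–3

**Importance sampling.** The estimator $\frac12+\rho_H(J-\frac12)$ is unbiased, with variance at most $\mathbb E\rho_H^2/4\le C/4$. Thus $v_{\rm cap},v_{\rm pool}\le C/4$.

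**DR-Window.** Estimator (2) is unbiased by (1). Since $\mathbb E\rho_t=1$, it satisfies $\mathbb E\sum_j|w_j|\le2H+1$. For an exact simulator, orthogonality of martingale differences gives
$$\operatorname{Var}X^\circ=\beta^2\sum_t\mathbb P(t\in I)\,\mathbb E[\rho_t^2\Delta_t^2]=\beta\sigma^2_{\rm DR}.$$
Lemma 4 proves the upper bounds in Theorems 1 and 2.

In the pooled model, instead include each step in $I$ independently with probability $1/(3\lambda)$. This uses at most $2k/3$ resets in expectation and has variance at most $3\lambda\sigma^2$.

**DR-Pool.** The first two terms of (3) have expectations
$$\mathbb E_{\pi_e}[J;\ t^*=\infty]\qquad\text{and}\qquad\sum_t\mathbb E_{\pi_e}[R_{t-1}+\tilde Q_t(s_t,a_t);\ t^*=t].$$
The third has expectation $\mathbb E_{\pi_e}\sum_{u\ge t^*}\Delta_u$. Now
$$\sum_{u\ge t}\Delta_u=J-R_{t-1}-\tilde Q_t(s_t,a_t)+\sum_{u>t}\big(\tilde V_u(s_u)-\tilde Q_u(s_u,a_u)\big),$$
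and under $\pi_e$ the last sum has mean zero given the history through $a_t$. Hence (3) is unbiased for every simulator.

By a change of measure, the conditional mean of $\sum_{u\ge t}c_u$ given the history through $s_t$ is
$$\mathbf 1\{t\le t^*\}\,\rho_{t-1}\,\mathbb P_{\pi_e}(t^*\le H\mid\text{history})\le\theta.$$
It follows that $\mathbb E\sum_tc_t\le1$ and $\mathbb E(\sum_tc_t)^2\le2\,\mathbb E\sum_tc_t\sum_{u\ge t}c_u\le2\theta$. Therefore
$$\mathbb E\sum_tB_t\le1/\theta,\qquad\mathbb E\Big(\sum_tB_t\Big)^2\le3/\theta.$$
In particular, $\mathbb E\sum_j|w_j|\le1+2H$.

For an exact simulator, $0\le R_{t-1}+\tilde Q_t\le1$. The three terms of (3) then have second moments at most $\theta$, $3\theta$ and $\beta\sigma^2_{\rm DR}$. The last bound holds because $\{t^*\le t\}$ is determined before $(r_t,s_{t+1})$ is drawn. On benchmark instances, therefore,
$$\operatorname{Var}X^\circ\le(3\sqrt\theta+\sqrt\beta\,\sigma)^2.$$

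Take $\theta\ge4$ and $\beta=\max\{1,4\lambda/\theta\}$. Doob's inequality gives $\mathbb P_{\pi_b}(t^*\le H)\le1/\theta$, so the expected number of resets is at most $1/\theta+2H/(\theta\beta)\le3k/4$.

The choice $\theta=4\lambda$ gives variance at most $(\sigma+6\sqrt\lambda)^2$. If $\sigma\sqrt\lambda\ge1$, the choice $\theta=4\sigma\sqrt\lambda$ gives at most $2\sigma^2+74\sigma\sqrt\lambda$. If $\sigma\sqrt\lambda<1$, then $\psi=\lambda\sigma^2$ and the pooled version of (2) suffices. Lemma 4 completes the upper bounds in Theorem 3. ∎

### A.3 The hard instances

Fix an even $K\ge2$, an integer $1\le p\le H-1$, positive numbers $\nu,\omega,\delta$, and a large integer $N$.

**Policies.** The actions are $0,1,\dots,K$. The target policy is uniform on $\{1,\dots,K\}$. The behavior policy is the same, except that at time 1 it plays action $0$ with probability $1-1/C$. Thus $\rho_t=C\,\mathbf 1\{a_1\ne0\}$.

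**States.** Build a forest with layers $1,\dots,H$ and $N$ roots. Each node $u$ has a hidden position $x_u$, which is zero at the roots. It also has independent variables $Z_u\sim\mathcal N(0,I_K)$ and $Y_u\sim\mathcal N(0,1)$. Put
$$g_u(a)=Z_u(a)-\frac1K\sum_{a'}Z_u(a').$$
For each action $a\ge1$, a node $u$ in layer $t<H$ has $N$ *ordinary* children. If $t\le p$, it also has $N$ *shifted* children. A child $u'$ has position
$$x_{u'}=x_u+g_u(a)+\sqrt\nu\,Y_{u'}+\delta\,\mathbf 1\{u'\text{ is shifted}\}.$$
The observed state of a node is an independent uniform label in $(0,1)$, and $d_0$ is uniform on the roots.

**Dynamics.** In $\mathcal M_0$, action $a\ge1$ leads to a uniformly chosen ordinary child for that action. In $\mathcal M_1$, it leads to a uniformly chosen shifted child when $t\le p$, and to an ordinary one afterwards. At layer $H$, it pays $f(x_u+g_u(a))$, where
$$f(x)=\tfrac12-\tfrac12\sin(\omega x).$$
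All other rewards are zero. All unspecified transitions, including those under action $0$, lead to the absorbing state $0$. **The simulator is $\mathcal M_0$ in both cases.**

Write $\Sigma=H(1-1/K)+(H-1)\nu$.

**Lemma 5.** *As $N\to\infty$, the value of $\mathcal M_\chi$, for $\chi\in\{0,1\}$, converges in probability to*
$$V^{(\chi)}=\tfrac12-\tfrac12e^{-\omega^2\Sigma/2}\sin(\chi\omega p\delta).$$
*Moreover, $\mathbb P(\sigma^2_{\rm DR}(\mathcal M_0)\le\sigma^2)\to1$ provided that*
$$\frac{C(H-1)}4\Big(\nu\omega^2+\frac{\omega^4}K\Big)<\sigma^2. \tag{7}$$

*Proof.* Along any fixed path that the target policy can take in $\mathcal M_\chi$, the argument of $f$ has law $\mathcal N(\chi p\delta,\Sigma)$. The value is therefore an average of $N$ independent bounded variables, one per root, with mean $V^{(\chi)}$.

Likewise, $\sigma^2_{\rm DR}/C=\sum_t\mathbb E_{\pi_e}\Delta_t^2$ is an average of $N$ independent bounded variables, so it suffices to bound its mean. Given $(x_u,Z_u)$, the value of a layer-$t$ node in $\mathcal M_0$ has variance at most $1/(4N)$ and mean
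$$F_t(x_u,Z_u)=\frac12-\frac{\gamma_t}{2K}\sum_a\sin\big(\omega(x_u+g_u(a))\big),$$
for a constant $\gamma_t\in(0,1]$.

Put $o_a=\cos(\omega(x_u+g_u(a)))$, with average $\bar o$. Then $\partial F_t/\partial Z_u(a)=-\gamma_t\omega(o_a-\bar o)/(2K)$, and
$$\sum_a(o_a-\bar o)^2\le\sum_a\big(o_a-\cos(\omega x_u)\big)^2\le\omega^2\sum_ag_u(a)^2.$$
Also $|\partial F_t/\partial x_u|\le\omega/2$. The Gaussian Poincaré inequality, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, gives for each fixed $y$
$$\operatorname{Var}F_t(y+\sqrt\nu\,Y_u,Z_u)\le\tfrac14(\nu\omega^2+\omega^4/K).$$

For $t<H$, the variance of $\Delta_t$ at a given node and action is the empirical variance of the values of its $N$ ordinary children. These values are conditionally i.i.d., so the mean of this variance is at most $\frac14(\nu\omega^2+\omega^4/K+1/N)$. Finally, $\Delta_H=0$. Sum over $t$. ∎

### A.4 Reduction to a Gaussian experiment

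Fix $n$ and a finite query budget $T$. The data and the queries make at most $nH+T$ random selections of a root or child. Two of these coincide with probability at most $(nH+T)^2/N$. Thus, as $N\to\infty$, the transcript averaged over the random forest converges in total variation to that of an *ideal experiment*. In it, every selection creates a new node with a fresh label and fresh Gaussian variables.

Call the nodes so created the *explored forest*. Attach a *leaf* in layer $H+1$ for each observed reward of the form $f(\cdot)$, and reveal the argument of $f$ to the procedure. An edge is *real* if a real trajectory created it and *synthetic* otherwise. Real edges leaving layers $1,\dots,p$ are *charged*.

Collect the variables $Z_u,Y_u$, indexed by order of creation, into one standard Gaussian vector $G$. Under $\mathcal M_\chi$, leaf $i$ reveals
$$y_i=\langle\phi_i,G\rangle+\chi b_i, \tag{8}$$
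where $\phi_i$ is determined by its path and $b_i$ is $\delta$ times the number of charged edges on that path. The labels, the real actions and the procedure's own randomness are independent of $G$ and have the same law under both hypotheses. We treat them as auxiliary randomness.

**Lemma 6.** *Suppose boundedly many observations (8) are made, with $(\phi_i,b_i)$ determined by earlier observations and auxiliary randomness. Suppose that on every run there is an $h$ with $\|h\|\le\mu$ and $\langle\phi_i,h\rangle=b_i$ for all $i$. Then every event $A$ satisfies*
$$\mathbb P_0(A)\ge\Phi\big(\Phi^{-1}(\mathbb P_1(A))-\mu\big).$$

*Proof.* Apply Gram–Schmidt to the $\phi_i$. If $\phi_i$ lies in the span of its predecessors, the existence of $h$ makes $y_i$ the same function of earlier observations under both hypotheses, so it can be discarded.

Otherwise we obtain a new unit vector $e_i$. The corresponding combination of observations is $\zeta_i=\langle e_i,G\rangle+\chi\mu_i$. Here $\mu_i$ is the same combination of $b_1,\dots,b_i$, so it is determined by the past and equals $\langle e_i,h\rangle$. Given the past, $\zeta_i\sim\mathcal N(\chi\mu_i,1)$.

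Bessel's inequality gives $\sum_i\mu_i^2\le\mu^2$. Append one further Gaussian observation to make this an equality. The likelihood ratio is then $\exp(S-\mu^2/2)$, where $S=\sum_i\mu_i\zeta_i$. Successive conditioning gives $\mathbb E_0\exp(xS-x^2\mu^2/2)=1$ for all real $x$, so $S\sim\mathcal N(0,\mu^2)$ under $\mathbb P_0$. The Neyman–Pearson lemma finishes the proof. ∎

Lemma 6 allows $h$ to be chosen after the whole explored forest is known. Let $n'$ be the number of real trajectories with $a_1\ne0$, and let $D$ be the number of charged edges with both ends loaded.

**Lemma 7.** *For every explored forest, the equations $\langle\phi_i,h\rangle=b_i$ have:*

*(a) a solution with $\|h\|^2\le\delta^2(4pn'+D/\nu)$;*

*(b) a solution with $\|h\|^2\le\delta^2(2pn'+2T/\ell^2)$, provided that $p=H-3\ell$ and $\nu=16/(K\ell)$ for an integer $\ell\ge1$.*

*Proof.* Write $h_u\in\mathbb R^K$ and $h'_u\in\mathbb R$ for the coordinates of $h$ corresponding to $Z_u$ and $Y_u$. Each $h_u$ will sum to zero, and unspecified coordinates are zero.

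Define the *debt* $d$ to be zero at the roots. Along an edge $u\to u'$ with action $a$, set
$$d(u')=d(u)+\delta\,\mathbf 1\{\text{the edge is charged}\}-h_u(a)-\sqrt\nu\,h'_{u'},$$
omitting the last term at leaves. The debt at leaf $i$ is $b_i-\langle\phi_i,h\rangle$, so we must clear it at every leaf.

To *pay $x$* at a real node $u$ means to set $h_u=x$ at its real action and $h_u=-x/(K-1)$ at the other actions. This adds at most $2x^2$ to $\|h\|^2$.

**(a)** If a charged edge $u\to u'$ has both ends loaded, set $h'_{u'}=\delta/\sqrt\nu$, at cost $\delta^2/\nu$. Otherwise, assign the edge to an unloaded endpoint. Both endpoints have a real action, because $p\le H-1$.

At a node assigned $j\le2$ edges, pay $j\delta$, at cost at most $4j\delta^2$. By induction along a real path, a node has debt $\delta$ if its incoming edge was assigned to it, and zero otherwise. All loaded nodes and real leaves therefore have zero debt. Synthetic edges leave real paths only at loaded nodes, so every leaf has zero debt. There are $pn'$ charged edges, which gives the bound.

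**(b)** Put $\Gamma=(K/2+1)^\ell\ge K2^\ell/4$. Since $\ell^3\le2^{\ell+2}$ for positive integers $\ell$, we have $\nu\Gamma\ge\ell^2$.

For a charged edge $u\to u'$, let $T_u$ count the synthetic edges in the branches that leave the real path at $u$. These sets of edges are disjoint, so $\sum_uT_u\le T$. We keep the debt zero along every real path.

If $T_u>\Gamma$, set $h'_{u'}=\delta/\sqrt\nu$. All children of $u$ then have zero debt, and the cost is $\delta^2/\nu\le\delta^2T_u/\ell^2$.

If $T_u\le\Gamma$, pay $\delta$ at $u$. The real child has zero debt, and each synthetic child has some debt $d_0$ with $|d_0|\le\delta$. In that child's subtree, make no changes in layers up to $p$. Then process layers $p+1,\dots,H$ in order.

Consider a node $w$ in those layers with nonzero debt and at least one leaf below it. Rank its actions by decreasing number of leaves below them. Suppose that $j$ actions have leaves, and put $j'=\min\{j,K/2\}$. Set $h_w=d_0/\ell$ on the first $j'$ actions, called *heavy*, and $h_w=-d_0/\ell$ on the next $j'$, called *light*. Every action with leaves is heavy or light. The cost is at most $2\delta^2/\ell^2$ per outgoing edge of $w$.

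Follow a path to a leaf, measuring debt in units of $d_0/\ell$. It starts at $\ell$, falls by one on heavy actions, rises by one on light actions, and stays at zero once it gets there. A light action with leaves has rank at least $K/2+1$, so it retains at most a fraction $1/(K/2+1)$ of the leaves. The subtree has at most $\Gamma$ leaves, so the path has at most $\ell$ light actions. If the debt stayed positive through all $3\ell$ layers, it would end at most at $\ell-2\ell+\ell=0$, a contradiction.

Thus every leaf has zero debt. Each charged edge costs at most $\delta^2(2+2T_u/\ell^2)$, and summing proves (b). ∎

### A.5 A general lower bound

**Proposition 8.** *Suppose (7) holds. Then no value below*
$$v_*=\frac{\omega^2p^2e^{-\omega^2\Sigma}}{4\mathcal E}$$
*is attainable, where $\mathcal E$ may be taken as follows:*

1. *$\mathcal E=\big(4p+(k-1)/\nu\big)/C$ in the capped model;*
2. *$\mathcal E=4p/C+k/\nu$ in the pooled model;*
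3. *$\mathcal E=2p/C+2m/\ell^2$ in either model, if $m<\infty$ and the conditions of Lemma 7(b) hold.*

*Proof.* Fix $v<v_*$ and a small $\epsilon>0$. Set
$$\mu=(1-\epsilon)z,\qquad\delta=\frac{\mu}{\sqrt{(1+\epsilon)n\mathcal E}}.$$
The event $\Omega=\{n'\le(1+\epsilon)n/C\}$ depends only on the real actions, and its probability tends to one. We have $D\le(k-1)n'$ in the capped model and $D\le kn$ in the pooled model. By Lemma 7, the hypothesis of Lemma 6 therefore holds conditionally on $\Omega$.

For $\epsilon$ small enough,
$$\sqrt n\,(V^{(0)}-V^{(1)})\longrightarrow\frac{1-\epsilon}{\sqrt{1+\epsilon}}\,z\sqrt{v_*}>z\sqrt v.$$
For large $n$, choose $y$ with $V^{(1)}<y<V^{(0)}-z\sqrt{v/n}$. Take any valid procedure and let $A=\{\hat L\le y\}$.

Apply validity to the pair $(\mathcal M_1,\mathcal M_0)$, average over the forest, and let $N\to\infty$. Lemma 5 gives $\mathbb P_1(A)\ge1-\alpha$ in the ideal experiment. Lemma 6 then gives
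$$\mathbb P_0(A)\ge\Phi(\epsilon z)-o(1)>\tfrac12$$
for all large $n$, uniformly over procedures.

Fix such an $n$ and return to a sufficiently large finite $N$. By Lemma 5, with probability greater than $1/2$ over the forest and the run, we have both $\sigma^2_{\rm DR}(\mathcal M_0)\le\sigma^2$ and $\hat L\le V(\mathcal M_0)-z\sqrt{v/n}$. Some realization of $\mathcal M_0$ is therefore a benchmark instance that violates (6). ∎

### A.6 Lower bounds in Theorems 1–3

**Proof of Theorem 1.** Fix an even $K\ge2$ with $\sigma^2\ge57C/(KH)$.

*Resets.* Take $p=H-1$, $\omega^2=1/p$ and $\nu=2\eta$, where $\eta=\min\{1,\sigma^2/C\}$. Since $\eta>1/(2pK)$, condition (7) holds. Also $\omega^2\Sigma\le4$. Proposition 8(1) gives
$$v_{\rm cap}\ge\frac{e^{-4}}{16/C+2(k-1)/(pC\eta)}\gtrsim\min\Big\{C,\ \frac{H-1}{k-1}\sigma^2\Big\}. \tag{9}$$

*Queries.* For finite $m$, take $\ell=\lfloor H/4\rfloor$, $p=H-3\ell$, $\nu=16/(K\ell)$ and $\omega^2=1/\Sigma$. Then $\ell\ge H/7$, $p\ge H/4$ and $H/2\le\Sigma\le9H$. The left side of (7) is less than
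$$\frac{CH}4\Big(\frac{224}{KH^2}+\frac4{KH^2}\Big)=\frac{57C}{KH}\le\sigma^2.$$
Proposition 8(3) gives
$$v_{\rm cap},\,v_{\rm pool}\ \ge\ \frac1{288e\,(1/C+196m/H^3)}\ \gtrsim\ \min\{C,H^3/m\}. \tag{10}$$
Combine (9) and (10), using $\min\{C,x+y\}\le\min\{C,x\}+\min\{C,y\}$. ∎

**Proof of Theorem 2.** Take $p=H-1$, $\omega^2=\sqrt\eta/p$ and any $0<\nu<4\sqrt\eta$. Condition (7) holds for large $K$, and $\omega^2\Sigma\le2\sqrt\eta+4\eta\le6\sqrt\eta$. Apply Proposition 8(1) and let $\nu\uparrow4\sqrt\eta$ to obtain
$$v_{\rm cap}\ge\frac{Cp\sqrt\eta\,e^{-6\sqrt\eta}}{16p+(k-1)/\sqrt\eta}=\frac{\sigma^2e^{-6\sqrt\eta}}{16\sqrt\eta+(k-1)/p}.\qquad∎$$

**Proof of Theorem 3.** By (10), it remains to show that $v_{\rm pool}\gtrsim\min\{C,\psi\}$.

Every pooled procedure is a capped procedure with cap $H$. Hence (9) gives $v_{\rm pool}\gtrsim\min\{C,\sigma^2\}$. This suffices if $\sigma^2\ge C$. It also suffices if $\sigma^2\ge\lambda$, since then $\psi\le2\sigma^2$.

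Otherwise, put
$$C'=\min\big\{C,\max\{1,\sigma\sqrt\lambda\}\big\},$$
so that $1\le C'\le C$ and $\sigma^2\le C'$. Use the construction with $C'$ in place of $C$, which still satisfies Assumption 2. Take $p=H-1$, $\omega^2=1/p$ and $\nu=2\sigma^2/C'$. Condition (7) holds for large $K$, and $\omega^2\Sigma\le4$. Proposition 8(2) gives
$$v_{\rm pool}\ge\frac{e^{-4}}{16/C'+2kC'/(p\sigma^2)}\gtrsim\min\Big\{C',\frac{\lambda\sigma^2}{C'}\Big\}.$$
If $\sigma\sqrt\lambda\le1$, the last minimum equals $\lambda\sigma^2\ge\psi$. If $\sigma\sqrt\lambda>1$, it equals $\min\{C,\sigma\sqrt\lambda\}$, which is at least $\frac12\min\{C,\psi\}$ because $\sigma^2<\lambda$. ∎
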